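# A Fourth Convergence Property of the Hopfield Model: Approximate Stability with Antisymmetric Weights

Claude

*Autonomous unpublished manuscript*

*We prove a convergence theorem for a case of the Hopfield model that was set aside because it has exponentially long cycles: serial operation with an antisymmetric weight matrix. The nodes are evaluated at the ticks of independent renewal clocks, whose laws come from a fixed finite set. If the waiting-time densities are strictly decreasing wherever they are positive, then every antisymmetric network of large effective degree d spends most of its time in approximately stable states. The bound is uniform in the number of nodes, the graph, the thresholds and the initial state. In the usual random serial mode, the relative instability averaged over T sweeps is O(1/T + 1/log d). We also prove a converse. If a waiting-time density fails to be nonincreasing, then clocks of that shape, running at two suitable speeds, keep some antisymmetric network far from stability for an exponentially long time. In particular, gamma clocks give approximate convergence for every choice of speeds if and only if their shape parameter is at most 1, the Poisson value.*

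## I. INTRODUCTION

### A. Networks and Clocks

A network of order $n$ consists of an $n\times n$ weight matrix $W$ and a threshold vector $\theta$. Its states are the vectors $x\in\{-1,1\}^n$, and the *field* in state $x$ is $h(x)=Wx-\theta$. To *evaluate* node $i$ is to replace $x_i$ by $\operatorname{sgn}h_i(x)$, where $\operatorname{sgn}0=1$. A state is *stable* if no evaluation changes it. A mode of operation is *serial* if it evaluates one node at a time.

Throughout, $W$ is nonzero and antisymmetric. Put

$$a_i=\sum_j|w_{ij}|,\quad \sigma_i=\Big(\sum_j w_{ij}^2\Big)^{1/2},\quad S=\sum_i a_i,\quad \sigma=\sum_i\sigma_i,\quad d=(S/\sigma)^2 .$$

We call $d$ the *effective degree*. For weights $\pm1$ on a regular graph it is the degree. We assume $|\theta_i|\le 2a_i$. This loses nothing, since isolated nodes can be dropped and larger thresholds can be clipped without changing any evaluation.

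The *instability* of a state is

$$\Phi(x)=\sum_i\big(|h_i(x)|-x_ih_i(x)\big).$$

It is twice the total strength of the fields that oppose their nodes. It vanishes at stable states and never exceeds $6S$.

A *clock law* is a probability distribution $F$ on $(0,\infty)$ with finite mean $1/r$. We write $F(z)$ for its distribution function and $\bar F=1-F$. A *clock* with law $F$ is a stationary renewal process: the first tick has density $r\bar F$, and the later waiting times are independent with law $F$. An interval of length $\ell$ then contains $r\ell$ ticks on average, and contains at least one with probability $r\int_0^\ell\bar F$. A *rescaling* of $F$ multiplies all waiting times by a constant.

Give the nodes independent clocks, fix an initial state, and evaluate each node whenever its clock ticks. Almost surely no two ticks coincide, so the mode is serial. Poisson clocks of equal rate give the *random serial mode*, in which each step evaluates a uniformly random node. Write $x(t)$ for the state at time $t$, and put

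$$\bar\Phi(T)=\frac1{ST}\,\mathbb E\int_0^T\Phi(x(t))\,dt .$$

**Definition:** A finite set $\mathcal F$ of clock laws is *settling* if for every $\varepsilon>0$ there is an $M$ such that $\bar\Phi(T)\le\varepsilon$ whenever $d\ge M$ and $T\ge M$. The same $M$ must serve for all antisymmetric networks, all initial states and all assignments of laws in $\mathcal F$ to the nodes.

### B. Three Examples

Take two groups $P,Q$ of $m$ nodes each, with $m$ odd and all thresholds zero. Let $w_{ij}=1=-w_{ji}$ for $i\in P$ and $j\in Q$, and let the other weights vanish. If $p,q$ are the mean states of the groups, then $\Phi=m^2(|p|+|q|)$, $S=2m^2$ and $d=m$.

*Example 1: small degree.* For $m=1$ there is no stable state, and $\Phi=S$ at all times. A general theorem must therefore be approximate and must require large $d$.

*Example 2: cyclic order.* Start from $p=q=1$, evaluate all of $P$, then all of $Q$, and repeat. The point $(p,q)$ travels around the boundary of a square. Thus $\Phi\ge S/2$ forever, however large $m$ is.

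*Example 3: random order.* With Poisson clocks of rate 1, the drift of $(p,q)$ is $(\operatorname{sgn}q-p,\,-\operatorname{sgn}p-q)$. Along this vector field $|p|+|q|$ decays like $e^{-t}$.

The last two examples suggest that antisymmetric networks have a convergence property that depends on the timing of the evaluations.

### C. Convergence Properties

Three convergence theorems are classical:

1. Symmetric networks with nonnegative diagonal reach a stable state in serial modes [2].
2. Symmetric networks reach a cycle of length at most two in the fully parallel mode [3].
3. Antisymmetric networks with zero thresholds and no ties reach a cycle of length four in the fully parallel mode [4].

Bruck [1] reduced the second and third to the first. He asked whether there is only one convergence property, and whether any other case is of interest. He excluded the serial antisymmetric case by exhibiting a cycle of length $2^n$.

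We show that this case has a convergence property of its own. Clocks whose densities are strictly decreasing wherever positive are settling (Theorem 2). A law with no nonincreasing density can sustain oscillations for an exponentially long time when it is combined with suitably slow clocks (Theorem 3). For symmetric weights the energy argument works in every serial order. Here the outcome depends on the clocks, and the proof uses no energy function of the state.

The closest earlier results come from game theory. Continuous-time best-response dynamics converges in zero-sum games [5], [6] and zero-sum networks [7]. Those results concern deterministic dynamics like the drift in Example 3, which describes a fixed number of infinite populations with Poisson clocks. Their discrete relative, fictitious play, also converges [8], but its known polynomial rates deteriorate with the dimension, and slow examples exist [9]–[11]. Theorem 2 concerns the finite random network itself, with no division into populations. For Erlang clocks, Kara, Martins and Arcak [12] give sufficient conditions for convergence of other population dynamics. Oscillations in populations of refractory spiking neurons are studied in [13]. We know of no earlier result that identifies monotonicity of the waiting-time density as the dividing line.

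Two ideas in our proof are borrowed. Pairing changes of state with changes of field comes from the theory of stable games [14], [15]. Comparing a field with its time shifts is the idea behind Zames–Falb multipliers [16].

Section II explains what an approximately stable network computes and gives the identity that replaces the energy. Section III states and proves the main theorems. The probabilistic lemmas are proved in the Appendix.

## II. THE MODEL AND ZERO-SUM GAMES

### A. The Equivalence with a Saddle-Point Problem

A symmetric network searches for a locally minimal cut [1]. An antisymmetric network corresponds to a convex problem, by the following standard observation. Extend $h$ and $\Phi$ to $[-1,1]^n$ by the same formulas.

**Theorem 1:** Consider the zero-sum game on $[-1,1]^n$ with payoff $\Gamma(z,y)=z^{\mathsf T}Wy-\theta^{\mathsf T}(z-y)$. Its value is zero, and

$$\Phi(y)=\max_z\Gamma(z,y)=\|Wy-\theta\|_1+\theta^{\mathsf T}y. \tag{1}$$

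The time average $\bar x=T^{-1}\int_0^Tx(t)\,dt$ satisfies $\mathbb E\,\Phi(\bar x)\le S\bar\Phi(T)$.

*Proof:* Since $y^{\mathsf T}Wy=0$, we have $\Gamma(z,y)=(z-y)^{\mathsf T}h(y)$, which gives (1). The value is zero by the minimax theorem and the relation $\Gamma(z,y)=-\Gamma(y,z)$. The last claim follows from the convexity of $\Phi$. $\square$

So when $\bar\Phi(T)$ is small, the average state is an approximate *global* solution of the game.

### B. An Identity in Place of an Energy

Fix $T$ and freeze the run outside $[0,T]$: set $x(t)=x(0)$ for $t<0$ and $x(t)=x(T)$ for $t>T$. Paths are right-continuous, and $h(t)=h(x(t))$. In a formula about node $i$, the symbol $\sum_u$ denotes the sum over its ticks $u\in(0,T]$, and $\Delta x_i(u)=x_i(u)-x_i(u-)$.

**Lemma 1:** Let $\chi$ be an even Lipschitz function of compact support, and let $g=\chi*h$. Then

$$\sum_i\sum_u\Delta x_i(u)\,\dot g_i(u)=0 .$$

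*Proof:* The sum equals $\sum_{i,j}w_{ij}\sum_{u,v}\Delta x_i(u)\Delta x_j(v)\chi(u-v)$, where $v$ runs over the ticks of $j$ in $(0,T]$. Exchanging $(i,u)$ with $(j,v)$ reverses its sign. $\square$

To motivate what follows, pretend that $h_i$ is smooth and independent of clock $i$, and take $g=h$. If node $i$ adopts the sign $s=\operatorname{sgn}h_i(u)$ and holds it for a time $A$, it contributes $s\dot h_i(u)-s\dot h_i(u+A)$ to the sum. The first term is the derivative of $|h_i|$ and averages to zero. If $A$ has density $f$, the second has mean

$$\int_0^\infty s\,\big(h_i(u)-h_i(u+z)\big)\,(-f'(z))\,dz .$$

On average over $u$, the quantity $s(h_i(u)-h_i(u+z))$ equals $|h_i(u+z)|-sh_i(u+z)$, which is nonnegative. When $f'<0$, Lemma 1 forces these quantities to vanish.

In a real network the fields jump, can change sign on arbitrarily short time scales, and depend on all the clocks. The proof must control these effects uniformly in $n$.

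## III. CONVERGENCE AND THE CLOCKS

### A. Convergence Theorems

**Theorem 2:** Let $\mathcal F$ be a finite set of clock laws. Suppose that each has a nonincreasing density that is strictly decreasing wherever it is positive.

1. The set $\mathcal F$ is settling.
2. If $\mathcal F$ consists of gamma laws of shape at most 1, for example exponential laws, then
$$\bar\Phi(T)\le C\Big(\frac1T+\frac1{\ln d}\Big)\qquad(T\ge1,\ d\ge2),$$
where $C$ depends only on $\mathcal F$.

**Theorem 3:** Let $F$ be a clock law that has no nonincreasing density, and let $F_1$ be any clock law that has a density. There are a rescaling $F_2$ of $F_1$ and a constant $c>0$ with the following property. For infinitely many $n$, some antisymmetric network of order $n$, with weights in $\{0,\pm1\}$, effective degree $d\ge n/3$ and clock laws in $\{F,F_2\}$, has an initial state for which

$$\Pr\big[\Phi(x(t))\ge cS\text{ for all }0\le t\le e^{cn}\big]\ge1-e^{-cn}.$$

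In particular, $\{F,F_2\}$ is not settling.

One may take $F_1$ to be exponential. If $F$ has a density, one may instead take $F_1=F$, and the two theorems combine as follows.

**Corollary 1:** Let $F$ have a density that is not equal almost everywhere to a positive constant on any interval. Every finite set of rescalings of $F$ is settling if and only if $F$ has a nonincreasing density. For gamma and Weibull laws, this holds exactly when the shape parameter is at most 1.

For the random serial mode we obtain a bound in terms of the number of evaluations.

**Corollary 2:** Let $x_0,x_1,\dots$ be the successive states of an antisymmetric network with $d\ge2$ in the random serial mode. For $N\ge n$,

$$\frac1N\sum_{k<N}\mathbb E\,\Phi(x_k)\le CS\Big(\frac nN+\frac1{\ln d}\Big),$$

where $C$ is an absolute constant.

*Proof:* Use Poisson clocks of rate 1 and $T=N/n$. The sequence of evaluated nodes is independent of the tick times. For $k<N$, the expected time spent at step $k$ before $T$ is $\Pr[\mathrm{Poisson}(N)>k]/n\ge1/(2n)$. Now apply Theorem 2. $\square$

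### B. Proof of Convergence

In this subsection $T\ge1$, $d\ge2$, and all constants depend only on $\mathcal F$. Node $i$ has law $F_i$, rate $r_i$ and density $f_i$. Write $f_i(z)=\nu_i((z,\infty))$, where $\nu_i$ is a positive measure on $(0,\infty)$. Put $\eta=d^{-1/8}$, so that $\sigma=S\eta^4$. Then

$$\int z\,\nu_i(dz)=1,\qquad \int\min(z,\eta)\,\nu_i(dz)=F_i(\eta). \tag{2}$$

For a tick $u\le T$ of node $i$, let $u^+$ be its next tick and let $s_u=x_i(u)$. Since $w_{ii}=0$, we have $s_u=\operatorname{sgn}h_i(u)$.

For $t<t'$,

$$|h_i(t')-h_i(t)|\le2\sum_j|w_{ij}|\,\mathbf 1\{j\text{ ticks in }(t,t']\}. \tag{3}$$

The right side does not involve clock $i$. Hence, even for times $t,t'$ that depend on clock $i$,

$$\mathbb E\big[\,|h_i(t')-h_i(t)|\ \big|\ \text{clock }i\,\big]\le Ca_i|t'-t|. \tag{4}$$

The next three lemmas limit the correlation between the fields and the clocks. They are proved in the Appendix.

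**Lemma 2:** Let $Z_1,\dots,Z_n$ be independent and centered, with variances at most $v$. Let $y$ be a random vector in $[-1,1]^n$, depending on the $Z_i$ in any way. For all constants $b_i$,

$$\Big|\mathbb E\sum_iZ_i\,|(Wy)_i-b_i|\Big|\le2\sigma\sqrt v .$$

**Lemma 3:** Let $y(t)=\int x(t+\tau)\,\mu(d\tau)$, where $\mu$ is a fixed signed measure of total variation at most 1. Let $G_i(t)=|(Wy(t))_i-b_i|$ for constants $b_i$. Then

$$\sum_i\Big|\mathbb E\sum_uG_i(u)-r_i\,\mathbb E\int_0^TG_i(t)\,dt\Big|\le CST\eta^2 .$$

**Lemma 4:** Define

$$\xi_i(t)=\sum_{u}s_u\,\mathbf 1\{u\le t\}\big(\mathbf 1\{t<u^+\}-\bar F_i(t-u)\big),$$

and define $\xi_i^0(t)$ in the same way with $s_u$ replaced by 1. For fixed $t$, all these variables are centered with variance at most 1. The $\xi_i^0(t)$ are independent, and $\mathbb E\|W\xi(t)\|_1\le\sigma$.

We measure how badly a decision fits the field at time lag $\tau$ by

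$$D_i(\tau)=\mathbb E\sum_u\big(|h_i(u+\tau)|-s_uh_i(u+\tau)\big)\ge0 .$$

Each summand is at most $2|h_i(u+\tau)-h_i(u)|\le4a_i$. Thus $D_i\le Ca_iT$ and $D_i(0)=0$. By (4), $D_i$ has Lipschitz constant at most $Ca_iT$. We also use

$$M_i(\tau)=\mathbb E\sum_us_u\big(h_i(u)-h_i(u+\tau)\big).$$

**Lemma 5:** For every real $\tau$, we have $\sum_i|M_i(\tau)-D_i(\tau)|\le CS(|\tau|+T\eta^2)$.

*Proof:* The difference $M_i(\tau)-D_i(\tau)$ equals $\mathbb E\sum_u(|h_i(u)|-|h_i(u+\tau)|)$. Lemma 3, with point masses at $0$ and $\tau$, replaces the sum over ticks by $r_i$ times

$$\int_0^T\big(|h_i(t)|-|h_i(t+\tau)|\big)\,dt=\int_0^\tau\big(|h_i(t)|-|h_i(T+t)|\big)\,dt .$$

This is at most $2a_i|\tau|$ in absolute value. $\square$

We now choose the kernel for Lemma 1. It spreads its mass evenly over the scales between $\eta^2$ and $\eta$:

$$\chi(\tau)=\kappa\Big(\frac1{\max(|\tau|,\eta^2)}-\frac1\eta\Big)_+,\qquad \kappa=\frac1{2\ln(1/\eta)}=\frac4{\ln d}.$$

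This is a probability density on $[-\eta,\eta]$. We have $|\chi'(\tau)|=\kappa/\tau^2$ for $\eta^2<|\tau|<\eta$, and $\chi'=0$ elsewhere. Consequently

$$\int|\tau\chi'(\tau)|\,d\tau=1,\qquad \int|\chi'|\le2\kappa\eta^{-2},\qquad \operatorname{TV}(\chi')=4\kappa\eta^{-4}, \tag{5}$$

where TV denotes total variation. Put $g=\chi*h$.

The next lemma substitutes for the chain rule $\operatorname{sgn}(h)\dot h=\frac{d}{dt}|h|$. The point is that the chain rule cannot fail badly on many scales at once.

**Lemma 6:** $\displaystyle\sum_i\Big|\mathbb E\sum_us_u\dot g_i(u)\Big|\le CS(1+\kappa T)$.

*Proof:* Since $\chi'$ is odd, $\mathbb E\sum_us_u\dot g_i(u)=\int\chi'(\tau)M_i(\tau)\,d\tau$. Since $D_i\ge0$, we have $|M_i|\le M_i+2|M_i-D_i|$. By Lemma 5 and (5), the quantity to be bounded is therefore at most

$$\sum_i\int|\chi'(\tau)|M_i(\tau)\,d\tau+CS(1+\kappa T).$$

Define $\Lambda h(t)=\int|\chi'(\tau)|\,(h(t)-h(t+\tau))\,d\tau$. Then $\int|\chi'|M_i\le\mathbb E\sum_u|\Lambda h_i(u)|$. The operator $\Lambda$ is convolution with a signed measure of mass zero and total variation at most $4\kappa\eta^{-2}$. Lemma 3 gives

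$$\sum_i\mathbb E\sum_u|\Lambda h_i(u)|\le C\sum_i\mathbb E\int_0^T|\Lambda h_i|\,dt+C\kappa ST .$$

Let $\bar h_i(t)$ be the average of $h_i$ over $[t,t+\eta^2]$. We have $\|h_i-\bar h_i\|_{L^1}\le\eta^2\operatorname{TV}(h_i)$ and $\mathbb E\operatorname{TV}(h_i)\le Ca_iT$. Thus

$$\mathbb E\|\Lambda(h_i-\bar h_i)\|_{L^1}\le C\kappa a_iT .$$

The Fourier multiplier of $\Lambda$ is

$$2\kappa\int_{\eta^2}^{\eta}\frac{1-\cos\omega\tau}{\tau^2}\,d\tau\in[0,\pi\kappa|\omega|].$$

So $\Lambda\bar h_i$ is the convolution of $\bar h_i'$ with a compactly supported function whose Fourier transform is bounded by $\pi\kappa$. By Plancherel's theorem, $\|\Lambda\bar h_i\|_{L^2}\le\pi\kappa\|\bar h_i'\|_{L^2}$.

The function $\bar h_i'(t)=\eta^{-2}(h_i(t+\eta^2)-h_i(t))$ vanishes outside $[-1,T]$. By (3) and the independence of the clocks, its second moment is at most $C(a_i^2+\sigma_i^2\eta^{-2})$. The Cauchy–Schwarz inequality now gives

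$$\mathbb E\int_0^T|\Lambda\bar h_i|\,dt\le C\kappa T(a_i+\sigma_i/\eta).$$

Sum over $i$ and use $\sigma/\eta\le S$. $\square$

**Lemma 7:** $\displaystyle\frac1{ST}\sum_i\int D_i\,d\nu_i\le C\Big(\frac1T+\kappa+\max_{F\in\mathcal F}F(\eta)\Big)$.

*Proof:* Summation by parts turns $\sum_u\Delta x_i(u)\dot g_i(u)$ into $\sum_us_u(\dot g_i(u)-\dot g_i(u^+))$ plus two boundary terms. These are $\pm\dot g_i$ at the first ticks of $i$ after $0$ and after $T$. We have $|\dot g_i(t)|\le2\sum_j|w_{ij}|\sum_v\chi(t-v)$, where $v$ runs over the ticks of $j$. Conditioning on clock $i$ shows that each boundary term has expected absolute value at most $Ca_i$. By Lemma 1,

$$\Big|\sum_i\mathbb E\sum_us_u\big(\dot g_i(u)-\dot g_i(u^+)\big)\Big|\le CS. \tag{6}$$

Next we average over the waiting time $u^+-u$. The function $\dot g_i$ is Lipschitz, and

$$\sum_us_u\Big(\dot g_i(u^+)-\int_0^\infty\dot g_i(u+z)f_i(z)\,dz\Big)=\int\ddot g_i(t)\,\xi_i(t)\,dt .$$

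By (5), $\ddot g(t)=Wy(t)$ for a vector $y(t)$ with $\|y(t)\|_\infty\le4\kappa\eta^{-4}$, and $\ddot g$ vanishes outside $[-1,T+1]$. Antisymmetry gives $|\xi^{\mathsf T}Wy|\le\|W\xi\|_1\|y\|_\infty$. By Lemma 4, the right side, summed over $i$, has expected absolute value at most

$$4\kappa\eta^{-4}(T+2)\sigma\le12\kappa ST. \tag{7}$$

Fubini's theorem gives $\int\dot g_i(u+z)f_i(z)\,dz=\int(g_i(u+z)-g_i(u))\,\nu_i(dz)$. Put $X_i(z)=\mathbb E\sum_us_u(g_i(u)-g_i(u+z))$. Combining (6), (7) and Lemma 6, we get

$$\sum_i\int X_i\,d\nu_i\le CS(1+\kappa T). \tag{8}$$

It remains to replace $X_i$ by $D_i$. By (4), $|X_i-M_i|\le Ca_iT\eta$, and both $|X_i(z)|$ and $D_i(z)$ are at most $Ca_iTz$. Together with Lemma 5, this gives

$$\sum_i|X_i(z)-D_i(z)|\le CS\big(z+T\min(z,\eta)\big).$$

Integrate this against each of the finitely many distinct measures $\nu_i$, use (2), and add the result to (8). $\square$

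*Proof of Theorem 2:* Before the first tick of node $i$, its contribution to $\Phi$ is at most $6a_i$. At later times $t\le T$, its contribution is

$$\sum_{u\le t}\bar F_i(t-u)\big(|h_i(t)|-s_uh_i(t)\big)+|h_i(t)|\,\xi_i^0(t)-h_i(t)\,\xi_i(t).$$

This expression vanishes before the first tick. By Lemmas 2 and 4, its last two terms, summed over $i$, have expectation at most $3\sigma$. Integrating over $t$ gives

$$\bar\Phi(T)\le\frac1{ST}\sum_i\int_0^\infty\bar F_i(z)D_i(z)\,dz+\frac3{\sqrt d}+\frac6T\max_{F\in\mathcal F}\mathbb E\min(U_F,T), \tag{9}$$

where $U_F$ is the first tick of a clock with law $F$.

For part 1, take any sequence of instances with $d,T\to\infty$. The last two terms of (9) tend to zero. Fix $F\in\mathcal F$, with density $f$ and measure $\nu$. The functions $(ST)^{-1}\sum_{i:F_i=F}D_i$ are nonnegative, uniformly bounded and uniformly Lipschitz. Every subsequence therefore has a further subsequence converging locally uniformly to a continuous function $D$.

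Lemma 7 and Fatou's lemma give $\int D\,d\nu=0$. Because $f$ is strictly decreasing where it is positive, the support of $\nu$ contains every $z>0$ with $\bar F(z)>0$. Hence $D\bar F=0$. Since $\bar F$ is integrable, dominated convergence shows that the first term of (9) tends to zero too.

For part 2, a gamma density of shape $\alpha\le1$ and scale 1 satisfies $-f'\ge f$. Integration gives $f\ge\bar F$. Thus $\bar F_i(z)\,dz\le C\nu_i(dz)$, with the scales absorbed in $C$. Also $\mathbb EU_F<\infty$ and $F(\eta)\le C\eta^\alpha\le C/\ln d$. The bound follows from (9) and Lemma 7. $\square$

### C. Long Oscillations

We prove Theorem 3 with the weights of Section I-B and different thresholds. Two slow groups form an oscillator with very little friction. A small third group, with law $F$, feeds the oscillation. We analyze it by the classical method of averaging.

The oscillator follows

$$\dot p=\psi(q),\qquad \dot q=-\varphi(p). \tag{10}$$

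Here $\varphi,\psi:\mathbb R\to[-1,1]$ are smooth, nondecreasing and constant on each side of a bounded interval, with $z\varphi(z)>0$ and $z\psi(z)>0$ for $z\ne0$. The function

$$H(p,q)=\int_0^p\varphi+\int_0^q\psi$$

is conserved. Each level set $H=e>0$ is a periodic orbit $(p_e,q_e)$, whose period we call $L_e$. The function $q_e$ is strictly monotone between its minimum and its maximum.

Let $r$ be the rate of $F$, and let $A$ have law $F$. Given a threshold $\vartheta$, define

$$y_e(t)=r\int_0^\infty\bar F(z)\operatorname{sgn}\big(q_e(t-z)-\vartheta\big)\,dz,\qquad G(e)=-\int_0^{L_e}\varphi'(p_e)\psi(q_e)\,y_e\,dt .$$

Thus $y_e$ is the mean state of nodes with law $F$ driven by the wave $q_e$. The number $G(e)$ will measure their effect on $H$ over one period.

**Lemma 8:** If $F$ has no nonincreasing density, there are $\varphi,\psi,\vartheta$ and levels $0<e_0<e_1$ such that $G(e_0)>0>G(e_1)$.

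*Proof:* There are intervals $J_1=(z_1,z_1+\ell)$ and $J_2=(z_2,z_2+\ell)$, with $0<z_1<z_1+\ell<z_2$ and no atom at an endpoint, such that $\Pr[A\in J_1]<\Pr[A\in J_2]$. Otherwise, taking limits from the right would show that the distribution function is midpoint concave on $(0,\infty)$. Being monotone, it would be concave. Since $F(0+)=0$, the law would then have a nonincreasing density.

We build a wave that rises during $J_1$ and falls during $J_2$. For small $\lambda>0$, put $b=z_2-z_1-\ell-\lambda z_1>0$. Consider first the step functions

$$\varphi_0(p)=\begin{cases}-1,&p<-\lambda z_1,\\0,&-\lambda z_1<p<b,\\1,&p>b,\end{cases}\qquad \psi_0(q)=\begin{cases}-\lambda,&q<0,\\1,&q>0.\end{cases}$$

With these functions, the solution of (10) starting from $(0,-\ell/(1+\lambda))$ is a closed polygon of period $L=z_2+\ell+b/\lambda$. During $[0,L]$, the derivative $\dot q$ equals $1$ on $J_1$, equals $-1$ on $J_2$, and vanishes elsewhere. Fix $\lambda$ so small that

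$$\Pr[A\in J_1]-\Pr[A\in J_2]+\bar F(L)<0 .$$

Now choose $\varphi,\psi$ of the required kind, within $\varepsilon$ of $\varphi_0,\psi_0$ outside the $\varepsilon$-neighborhoods of the jumps. The polygon crosses the lines of discontinuity transversally and one at a time. Hence, as $\varepsilon\to0$, the solution from the same starting point converges to it uniformly on $[0,L]$. Moreover $\dot q$ converges on $[0,L]$ except at the endpoints of $J_1$ and $J_2$, and $|\dot q|\le1$ everywhere. For small $\varepsilon$ we obtain an orbit, at some level $e_0$, on which $q=q_{e_0}$ is minimal at time 0 and

$$\mathbb E\,\dot q(A)<0 .$$

Take $\vartheta$ slightly above $q(0)$. Within a period, $q<\vartheta$ exactly on a short interval $I$ around 0, and by continuity $\mathbb E\,\dot q(t+A)<0$ for $t\in I$. We have $\ddot q=-\varphi'(p)\psi(q)$ and

$$\int_0^\infty\bar F(z)\,\ddot q(t+z)\,dz=\mathbb E\,\dot q(t+A)-\dot q(t).$$

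The right side integrates to zero over a period, and $\int_I\dot q=0$. Therefore

$$G(e_0)=r\int_0^{L_{e_0}}\operatorname{sgn}(q(t)-\vartheta)\big(\mathbb E\,\dot q(t+A)-\dot q(t)\big)\,dt=-2r\int_I\mathbb E\,\dot q(t+A)\,dt>0 .$$

Finally, let $e$ be large. Whenever $\varphi'(p_e)\ne0$, we have $|q_e|\ge e-O(1)$. Since $|\dot q_e|\le1$, the wave has then been on the same side of $\vartheta$ for a time at least $e-O(1)$. So $y_e$ has the sign of $q_e$ at these times, and $G(e)<0$. $\square$

*Proof of Theorem 3:* Fix the objects of Lemma 8. We may assume that $F_1$ has mean 1. Let $f_1$ be its density, and put $k=\bar F_1$ and $K(z)=\int_z^\infty k$. We choose $\beta$ small, then $\rho$ much smaller, both reciprocals of integers. Then we let $m$ be a large multiple of $1/(\beta\rho)$.

*The network.* There are groups $P,Q$ of $m$ nodes each and a group $R$ of $\beta\rho m$ nodes. The nodes in $R$ have law $F$. The others have the rescaling $F_2$ of $F_1$ with mean $1/\rho$. Put $w_{ij}=1=-w_{ji}$ for $i\in P\cup R$ and $j\in Q$, and let the other weights vanish. Then $S\le4m^2$ and $d\ge m\ge n/3$.

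Write $\rho p$, $\rho q$ and $y$ for the mean states of $P$, $Q$ and $R$. We parametrize the thresholds so that

$$h_i=\rho m\,(q-\vartheta_i)\quad(i\in P\cup R),\qquad h_i=\rho m\,(\vartheta_i-p-\beta y)\quad(i\in Q).$$

In $R$, take $\vartheta_i=\vartheta$. In $P$ and $Q$, take quantiles, clipped to $[-2/\rho,2/\rho]$, such that for $|z|<2/\rho$,

$$\Big|\sum_{i\in P}\operatorname{sgn}(z-\vartheta_i)-m\psi(z)\Big|\le2,\qquad \Big|\sum_{i\in Q}\operatorname{sgn}(\vartheta_i-z)+m\varphi(z)\Big|\le2. \tag{11}$$

Number each group in order of its thresholds. Initially let an initial segment of each group have state $1$, chosen so that $(p(0),q(0))$ tends to a point with $H=e_0$ as $m\to\infty$.

Put $s_P=\psi(q)$ and $s_Q=-\varphi(p+\beta y)$. Define

$$\tilde p(t)=\int_0^tk(\rho(t-v))\,s_P(v)\,dv+p(0)K(\rho t),$$

and define $\tilde q$ likewise from $s_Q$ and $q(0)$. The following law of large numbers is proved in the Appendix.

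**Lemma 9:** For fixed $\beta,\rho$ there is a $c>0$ such that, for large $m$, the following hold with probability at least $1-e^{-cm}$.

(a) We have $|p-\tilde p|\le\beta^2$ and $|q-\tilde q|\le\beta^2$ throughout $[0,e^{cm}]$.

(b) For every interval $J\subset[0,e^{cm}]$ of length at most $1/\beta$, the fraction of nodes of $R$ that tick in $J$ is within $\beta$ of $r\int_0^{|J|}\bar F$.

We work on this event and time interval, and put $\tilde H=H(\tilde p,\tilde q)$.

*The slow groups have little friction.* For a function $f$ on $[0,\infty)$, write $f_\rho(z)=\rho f(\rho z)$. Convolutions are taken on $[0,\infty)$. Almost everywhere,

$$\tilde p'=s_P-(f_1)_\rho*s_P-\rho\,p(0)k(\rho t).$$

We use Nyman's theorem [17, Section 4.7]. It states that $k*L^1[0,\infty)$ is dense in $L^1[0,\infty)$ if the support of the integrable function $k$ contains 0 and its Laplace transform has no zero in the closed right half-plane. Here the transform equals 1 at $z=0$. Elsewhere it equals $(1-\hat f_1(z))/z$, and $|\hat f_1(z)|<1$ because $f_1$ is a density. So there is a $\gamma\in L^1[0,\infty)$ with $\|f_1-\gamma*k\|_1\le\beta^2$. We require $\rho\le\beta^2/(1+\|\gamma\|_1)$.

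Until $\tilde H$ first exceeds $e_1+1$, the functions $\tilde p,\tilde q$ are bounded independently of $\beta,\rho,m$. Hence $k_\rho*s_P=\rho(\tilde p-p(0)K(\rho t))=O(\rho)$, and

$$(f_1)_\rho*s_P=\gamma_\rho*k_\rho*s_P+O(\beta^2)=O(\beta^2).$$

The same argument applies to $\tilde q$. Using (a), we obtain up to that time

$$\tilde p'=\psi(\tilde q)+O(\beta^2),\qquad \tilde q'=-\varphi(\tilde p+\beta y)+O(\beta^2), \tag{12}$$

and therefore

$$\tilde H'=-\beta\,\varphi'(\tilde p)\psi(\tilde q)\,y+O(\beta^2). \tag{13}$$

*The oscillation is trapped.* Let $B$ be large and let $\zeta<\min(1,e_0/2)$ be small. Both are chosen before $\beta$. Suppose that $\tilde H$ leaves $(e_0-\zeta,e_1+\zeta)$ for the first time at $t$. Let $e=e_0$ if it leaves at the lower end, and $e=e_1$ otherwise. By (13), $t>B+L_e$ when $\beta$ is small.

Let $o(1)$ denote quantities that tend to zero as $\zeta,\beta\to0$ with $B$ fixed. By (12), (a) and Gronwall's inequality, $(p,q)$ is within $o(1)$ of $(p_e,q_e)$, suitably shifted in time, throughout $[t-B-L_e,t]$.

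A node of $R$ whose last tick was at time $u$ has state $\operatorname{sgn}(q(u)-\vartheta)$. For $u$ in this interval, that state equals $\operatorname{sgn}(q_e(u)-\vartheta)$ unless $u$ is within $o(1)$ of one of the finitely many times at which $q_e=\vartheta$. By (b),

$$|y-y_e|\le2r\int_B^\infty\bar F+o(1)\qquad\text{on }[t-L_e,t].$$

Integrating (13) gives

$$\tilde H(t)-\tilde H(t-L_e)=\beta\Big(G(e)+O\Big(\int_B^\infty\bar F\Big)+o(1)\Big),$$

where the constant in $O(\cdot)$ does not depend on $B$. Choose $B$ large, and then $\zeta$ and $\beta$ small. The difference now has the sign of $G(e)$. It is positive at a first exit through the lower end and negative at a first exit through the upper end. Both are impossible. Hence $\tilde H\ge e_0/2$ throughout $[0,e^{cm}]$.

*The instability stays large.* By (1), $\Phi(x)\ge\sum_i(|h_i|-|\theta_i|)$. Integrating (11) from 0 to $q$ and from 0 to $p+\beta y$ gives

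$$\Phi(x)\ge\rho m^2\Big(H(p+\beta y,q)-\beta\rho|\vartheta|-O\Big(\frac1{\rho m}\Big)\Big).$$

Since $H(p+\beta y,q)\ge\tilde H-3\beta$, the right side is at least $\rho m^2e_0/4\ge\rho e_0S/16$. Decreasing $c$ completes the proof. $\square$

## IV. CONCLUDING REMARKS

Antisymmetric networks of large effective degree have a serial convergence property, in an approximate and time-averaged sense. Unlike the symmetric property, it depends on the clocks. If the speeds may be chosen freely, a nonincreasing waiting-time density is necessary among laws with a density, and a strictly decreasing one is sufficient. Clocks with a refractory period fail this test.

Sinusoidal waves do not reveal the boundary. For gamma laws of shape at most 2, we have $\mathbb E\sin\omega A>0$ for every $\omega>0$, so no sinusoid with its minimum at time 0 satisfies $\mathbb E\,\dot q(A)<0$. The trapezoidal wave of Lemma 8 does so for every shape above 1.

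Three questions remain open here. We have not decided the nonincreasing densities that have a flat part of positive height. Theorem 3 uses two speeds, and more laws may be settling when all clocks have the same speed. Finally, we do not know whether the term $1/\ln d$ in Theorem 2 is optimal.

## V. APPENDIX: PROOFS OF THE PROBABILISTIC LEMMAS

*Proof of Lemma 2:* Let $Z'$ be an independent copy of $Z$, and put $Y=Z-Z'$. By Jensen's inequality,

$$\mathbb E\sum_iZ_i|(Wy)_i-b_i|\le\mathbb E\sup_{z\in[-1,1]^n}\sum_iY_i|(Wz)_i-b_i| .$$

Given their absolute values, the $Y_i$ have independent uniform signs $\epsilon_i$. The contraction principle [18, Section 4.2] states that $\mathbb E\sup_t\sum_i\epsilon_i\phi_i(t_i)\le\mathbb E\sup_t\sum_i\epsilon_iL_it_i$ when each $\phi_i$ is $L_i$-Lipschitz and $t$ ranges over a bounded set. So the right side is at most

$$\mathbb E\sup_zY^{\mathsf T}Wz=\mathbb E\|WY\|_1\le\sigma\sqrt{2v}.$$

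Apply the same argument to $-Z$. $\square$

*Proof of Lemma 3:* Divide $(0,T]$ into equal intervals of length $\ell\in[\eta^2/2,\eta^2]$. On each interval, replace $G_i$ by its value at the left endpoint. By (4), this changes each of the two expectations by at most $Ca_iT\eta^2$.

The number $N_i$ of ticks of node $i$ in one interval has mean $r_i\ell$ and second moment at most $C\ell$. Indeed, it is nonzero with probability at most $r_i\ell$, and the number of renewals in the unit of time after a tick has finite second moment.

Choose deterministic signs that remove the absolute values from the discretized sum over $i$. On each interval, apply Lemma 2 with $Z_i=\pm(N_i-r_i\ell)$. The total is at most $(T/\ell)\,C\sigma\sqrt\ell\le CST\eta^3$. $\square$

*Proof of Lemma 4:* Let $X$ be the summand belonging to the $l$th tick $u$ of node $i$, with $X=0$ if $u>T$. Condition on clock $i$ up to $u$ and on all the other clocks in their entirety. This determines $s_u$, while $u^+-u$ still has law $F_i$. So $X$ has conditional mean zero, and its conditional second moment is at most $\mathbf 1\{u\le t\}\bar F_i(t-u)$.

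Let $X'$ be another summand, belonging to a tick $u'$ of any node. The same conditioning determines $X'\mathbf 1\{u'<u\}$, so $\mathbb E[XX'\mathbf 1\{u'<u\}]=0$. Exchanging the roles of the two ticks gives $\mathbb E[XX']=0$.

Tick counts have finite second moments, so we may sum these relations. The $\xi_i(t)$ are centered and uncorrelated, with variances at most $r_i\int_0^\infty\bar F_i=1$. Hence $\mathbb E|(W\xi(t))_i|\le\sigma_i$. The same argument applies to $\xi_i^0(t)$, which depends only on clock $i$. $\square$

*Proof of Lemma 9:* Constants here may depend on $\beta$ and $\rho$. Call a set of consecutively numbered nodes in one group a *block*. For small $\delta>0$, consider the following event: for every block and every interval $J\subset[0,e^{cm}]$ of length at most $1/\delta$, the number of nodes in the block that tick in $J$ is within $\delta m$ of its expectation.

This number is monotone in $J$, and its expectation divided by $m$ is Lipschitz in the endpoints. It therefore suffices to obtain accuracy $\delta m/2$ for endpoints on a grid whose mesh is a small multiple of $\delta$. This involves $O_\delta(m^2e^{cm})$ conditions. By Hoeffding's inequality, each fails with probability at most $2e^{-\delta^2m/2}$. With $c=\delta^2/5$, the event has probability at least $1-e^{-cm}$ for large $m$. It implies (b) when $\delta\le\beta^2\rho$.

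On this event, $p,q,y$ vary by $O(\delta^{1/4})$ on intervals of length $\delta^{1/4}$. Fix $t$ and put $t_0=\max(0,t-\delta^{-1/4})$. Divide $(t_0,t]$ into $O(\delta^{-1/2})$ intervals $J=(v,v']$ of length at most $\delta^{1/4}$.

Consider the nodes of $P$ whose last tick up to time $t$ lies in $J$. Their number in any block is the difference of the counts for $(v,t]$ and $(v',t]$. Such a node has state $1$ if $\vartheta_i<q(v)-C\delta^{1/4}$, and state $-1$ if $\vartheta_i>q(v)+C\delta^{1/4}$. By (11), the remaining thresholds form a block of $O(\delta^{1/4}m)$ nodes. The states of the nodes under consideration therefore sum to

$$m\int_J\rho k(\rho(t-z))\big(s_P(z)+O(\delta^{1/4})\big)\,dz+O(\delta m).$$

Summed over all the intervals, the error is $O(\delta^{1/4}m)$.

If $t_0=0$, the nodes that have not ticked keep their initial states and contribute $\rho m\,p(0)K(\rho t)+O(\delta m)$. If $t_0>0$, the nodes with no tick in $(t_0,t]$ contribute $O(m(K(\rho\delta^{-1/4})+\delta))$, and so do the omitted terms of $\rho m\,\tilde p(t)$.

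Thus $|p(t)-\tilde p(t)|$ is bounded, uniformly in $t$, by a quantity that tends to zero with $\delta$. The same argument applies to $q$. A sufficiently small $\delta$ gives (a). $\square$
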